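# On the calibration of empirical Bayes in overparametrized models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian classifier is calibrated if its prior and likelihood generated the data, which they rarely do. Clarté, Loureiro, Krzakala and Zdeborová nevertheless observed, in a random features model, that maximizing the evidence gives almost calibrated predictions. We prove a general law behind this observation: the slope of the log-evidence in the scale of the prior asymptotically equals the gain in *test* loss from sharpening the predictions. For the logistic last-layer classifier, this holds uniformly over all data distributions, bounded feature maps and dimensions. For the probit classifier with concentrated features and arbitrary labels, an interior maximum of the evidence reproduces temperature scaling on an infinite validation set. In the probit random features model, at any overparametrization, the classifier is asymptotically calibrated at every confidence level if and only if the evidence is asymptotically stationary. A version of the law holds for arbitrary priors, and hence for Bayesian networks that learn their features.

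## 1 Introduction

A classifier is calibrated if, among the inputs to which it assigns confidence $\ell$, it is right a fraction $\ell$ of the time. High-dimensional classifiers usually are not [Guo et al., 2017; Bai et al., 2021]. The standard remedy, temperature scaling, rescales the logits using held-out labels. The Bayesian alternative is to average over the weights and to choose the regularization by maximizing the marginal likelihood, or *evidence* [MacKay, 1992]. This *empirical Bayes* method needs no held-out data, but its usual justification assumes a correct model. Misspecified Bayesian classifiers can behave badly [Grünwald and Langford, 2007], and the evidence can be a poor guide to generalization [Lotfi et al., 2022].

This makes a finding of Clarté et al. [2023a] surprising. In a misspecified random features model, they saw that classifiers regularized for accuracy can be strongly overconfident, with a peak near the interpolation threshold, whereas empirical Bayes stays almost calibrated. The finding comes from evaluating asymptotic formulas numerically. For empirical Bayes, these formulas were proved only for a message passing surrogate of the posterior. It was left open why the effect occurs, and whether it survives without Gaussian inputs or with learned features.

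In this work we show that it comes from exchangeability: evidence maximization solves the equation that defines temperature scaling, however wrong the model is.

- Theorem 3.1 proves this for the logistic estimator of Clarté et al., with no assumption on the data beyond bounded features.
- Theorem 3.2 shows that the resulting temperature is globally optimal for the probit link and a broad class of non-Gaussian features.
- Theorem 3.3 shows that, in the probit random features model, the slope of the evidence controls the whole calibration curve.
- Theorem 3.4 treats arbitrary priors and any number of classes.

**Related work –** When the model is correct up to an unknown temperature, estimating that temperature recovers the Bayes-optimal classifier, which is calibrated [Clarté et al., 2023b, Sec. 5.1]. Our results need no such correctness. Li and Sur [2025] construct a calibrated high-dimensional predictor for Gaussian features with known covariance and a single-index teacher with known link. They also show that Platt scaling on held-out data is calibrated for a probit teacher. Sáenz and Sur [2026] characterize posterior marginals under a mismatched prior for isotropic Gaussian designs. Pourkamali-Anaraki and Ahmed [2026] study leave-one-out temperature scaling of ridge classifiers experimentally.

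Rescaling alone cannot give full calibration for every distribution [Gupta et al., 2020]. Our distribution-free statements therefore measure miscalibration by the gain from recalibration, in the spirit of Błasiok et al. [2023].

Fong and Holmes [2020] write the *value* of the log-evidence as a sum of cross-validation scores over all sample sizes. We use its *derivative*, which only involves leave-one-out posteriors. That algebraic fact is familiar from cavity methods and expectation propagation [Opper and Winther, 2000; Seeger, 2005]. To our knowledge, its transfer to test data and its consequences for calibration are new. Other borrowed techniques are credited where they are used.

**Notation –** We write $[n]=\{1,\dots,n\}$ and $u_-=\max(-u,0)$. The sigmoid is $\sigma$, the Gaussian distribution function is $\Phi$, and $\xi\sim\mathcal N(0,1)$. Matrix norms are operator norms. Constants $c,C>0$ may change from line to line and never depend on $n$. "With high probability" (w.h.p.) means with probability tending to one.

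## 2 Setting

### 2.1 The empirical Bayes classifier and its uncertainty

Let $\mathcal D=(x^\mu,y^\mu)_{\mu\in[n]}$ be i.i.d. samples from a law $\nu$ on $\mathcal X\times\{-1,1\}$, and let $f_\star(x)=\nu(y=1|x)$. Fix a feature map $\varphi:\mathcal X\to\mathbb R^p$ with $\|\varphi\|\le1$, for instance a pretrained network, and a link $G\in\{\sigma,\Phi\}$.

**Empirical Bayes –** The evidence at scale $\beta\ge0$ is
$$Z(\beta)=\int\prod_{\mu\in[n]}G\big(\beta y^\mu\theta^\top\varphi(x^\mu)\big)\,\mathcal N(\theta|0,I_p)\,d\theta ,$$
and $\langle\cdot\rangle_\beta$ denotes the posterior average. The scale $\beta$ corresponds to the ridge penalty $\lambda=\beta^{-2}$. Fix any $B\ge1$ and let $\hat\beta$ maximize $Z$ on $[0,B]$. Define
$$\hat f_{\beta,t}(x)=\big\langle G(t\beta\theta^\top\varphi(x))\big\rangle_\beta,\qquad \hat f_\beta=\hat f_{\beta,1},\qquad \hat f_{\rm eb}=\hat f_{\hat\beta}.$$
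The inverse temperature $t$ acts at prediction time and does not change the posterior.

**Uncertainty –** Let $\mathcal L(\beta,t)$ be the population cross-entropy of $\hat f_{\beta,t}$ given $\mathcal D$. We compare two slopes:
$$S(\beta)=\frac{\beta}{n}\,\partial_\beta\log Z(\beta),\qquad U(\beta)=-\partial_t\mathcal L(\beta,t)\big|_{t=1}.$$
The first is a function of the training set. The second depends on the unknown $\nu$ and is a signed calibration error:
$$U(\beta)=\mathbb E_x\Big[\big(f_\star(x)-\hat f_\beta(x)\big)\,\partial_t\,\mathrm{logit}\,\hat f_{\beta,t}(x)\big|_{t=1}\Big].$$
If $U<0$, softening the predictions lowers the test loss, and the classifier is *overconfident*. If $U>0$ it is *underconfident*. The equation $U=0$ is the first-order condition of temperature scaling with unlimited validation data.

### 2.2 Concentrated features and the random features model

Let $\Omega=\mathbb E[\varphi\varphi^\top]$. Some results concern sequences of problems that satisfy the following conditions for a fixed $\kappa\ge1$.

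- **(A1)** $\mathbb E\exp\big(n(a^\top\varphi)^2/\kappa\big)\le2$ for all unit vectors $a$.
- **(A2)** $\delta_n:=\sup_{\|A\|\le1}\mathbb E|\varphi^\top A\varphi-\mathrm{Tr}(A\Omega)|\to0$.
- **(A3)** $n/\kappa\le p\le\kappa n$, $\ \Omega\succeq I_p/(\kappa n)$, and $\|\mathbb E[y\varphi]\|^2\ge1/(\kappa n)$.

Condition (A2) is of the type used for Marchenko–Pastur laws [Bai and Zhou, 2008]. Suppose that $\varphi$ is an $O(n^{-1/2})$-Lipschitz function of a standard Gaussian vector and that $\|\mathbb E\varphi\|=O(n^{-1/2})$. Then (A1) holds by Gaussian concentration and (A2) by the Poincaré inequality. Condition (A3) excludes degenerate problems. Its last part, a weak correlation with the features, is the only condition on the labels.

In the *random features model*, $x\sim\mathcal N(0,I_d/d)$ and
$$\varphi(x)=\phi(Fx)/\sqrt p,\qquad f_\star(x)=G_\star(\theta_\star^\top x),\qquad\|\theta_\star\|^2=d .$$
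The matrix $F\in\mathbb R^{p\times d}$ has i.i.d. standard Gaussian entries, independent of everything else, and $n,p,d\to\infty$ at fixed ratios. The activation is odd and $C^2$, with $|\phi|\le1$, bounded $\phi'$ and $\phi''$, and $\kappa_1=\mathbb E[\xi\phi(\xi)]\neq0$. Examples are erf and tanh. The teacher link is continuous and strictly increasing, with $G_\star(-u)=1-G_\star(u)$.

## 3 Results

### 3.1 The slope of the evidence

**Theorem 3.1 (Evidence and calibration).** *For $n\ge3$,*
$$\mathbb E_{\mathcal D}\sup_{\beta\in[0,B]}|S(\beta)-U(\beta)|\le\varepsilon_n$$
*in each of the following cases.*

1. *$G=\sigma$, and $\nu,\varphi,p$ are arbitrary. Then $\varepsilon_n=C(\log n)^{-1/4}$, where $C$ depends only on $B$.*
2. *$G\in\{\sigma,\Phi\}$ and (A1) holds. Then $\varepsilon_n=Cn^{-1/5}$, where $C$ depends only on $B$ and $\kappa$.*

*Consequently, $\mathbb E[U(\hat\beta)_-]\le\varepsilon_n$ and $\mathbb E\big[|U(\hat\beta)|\,\mathbf 1\{\hat\beta<B\}\big]\le\varepsilon_n$.*

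Asymptotically, then, empirical Bayes is never overconfident in the sense of $U$. It can be underconfident only when the evidence is maximized at the largest allowed scale, an event that the statistician observes.

**Proof idea:** Let $u_\mu=\beta y^\mu\theta^\top\varphi(x^\mu)$, and let $\langle\cdot\rangle_{\setminus\mu}$ be the posterior without sample $\mu$. The product rule gives
$$S(\beta)=\frac1n\sum_{\mu\in[n]}\partial_t\log\langle G(tu_\mu)\rangle_{\setminus\mu}\Big|_{t=1},$$
so $S$ is the leave-one-out estimate of $U$. The difficulty is to show that this estimate is consistent, uniformly in $\beta$, when the posterior does not contract and the features are arbitrary. The Brascamp–Lieb inequality bounds the total influence of one sample on all the others. By exchangeability, the influence on a test point is then small. This bound fails for badly misclassified points, where the logistic loss has almost no curvature. We handle those by a margin bound at every scale. See Appendices A and B.

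### 3.2 Temperature scaling

For concentrated features, stationarity improves to global optimality. Define
$$w=\beta\langle\theta\rangle_\beta,\qquad\omega(x)=w^\top\varphi(x),\qquad q=w^\top\Omega w,\qquad v=\beta^2\,\mathrm{Tr}\big(\Omega\,\mathrm{Cov}_\beta(\theta)\big),$$
and $G_v(a)=\mathbb E\,G(a+\sqrt v\xi)$.

**Theorem 3.2 (Empirical Bayes is temperature scaling).** *Assume (A1)–(A3) and $G=\Phi$. At $\beta=\hat\beta$, let $\tilde\omega=\omega/\sqrt{1+v}$, and let $t_\star\in[0,\infty]$ minimize the population loss $-\mathbb E_{x,y}\log\Phi(t\,y\,\tilde\omega(x))$. Then, in probability,*
$$\mathbb E_x|\hat f_{\rm eb}(x)-\Phi(\tilde\omega(x))|\to0,\qquad(t_\star-1)_-\to0,\qquad(t_\star-1)\mathbf 1\{\hat\beta<B\}\to0 .$$
*Moreover, $\hat\beta\ge c$ and $q\ge c$ w.h.p., so the predictions do not degenerate to $1/2$.*

When $\hat\beta<B$, empirical Bayes therefore coincides asymptotically with the posterior-mean classifier after temperature scaling on an infinite validation set. No teacher model is assumed. The proof is in Appendix C.

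### 3.3 The calibration curve in the random features model

Let $m=\mathbb E_x[\theta_\star^\top x\;\omega(x)]$. Let $(\zeta,\bar\omega)$ be a centred Gaussian pair with variances $1$ and $q$ and covariance $m$. As in Clarté et al. [2023a], these overlaps define a calibration curve
$$\Delta_\ell(\beta)=\ell-\mathbb E\big[G_\star(\zeta)\,\big|\,G_v(\bar\omega)=\ell\big].$$
Part 1 of the next theorem shows that this curve gives the true reliability diagram, for any fixed binning and $\beta$ bounded away from zero. We also need
$$\dot G_v(a)=\mathbb E\big[(a+\sqrt v\xi)\,G'(a+\sqrt v\xi)\big],\qquad W(a)=\frac{\dot G_v(a)}{G_v(a)G_v(-a)}.$$
The function $uG'(u)$ is odd and positive for $u>0$. Gaussian smoothing preserves both properties, so $W$ has them too. Let $\mathbb E_W$ denote the average over levels $\ell=G_v(\bar\omega)>1/2$, with the law of $\bar\omega$ reweighted by $W$ and normalized. Finally, let $\epsilon(G)=\inf_{a>0}\sup_u|G(u)-\Phi(au)|$.

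**Theorem 3.3 (Calibration curve).** *Consider the random features model at any ratios $p/n$ and $n/d$.*

1. *Given $(F,\mathcal D)$, the bounded-Lipschitz distance between the laws of $(f_\star(x),\hat f_\beta(x))$ and $(G_\star(\zeta),G_v(\bar\omega))$ tends to zero in probability, uniformly in $\beta\in[0,B]$.*
2. *Let $G=\Phi$ and $G_\star(u)=\Phi(u/\tau)$ with $\tau>0$. Fix $b>0$ and $\ell\in(1/2,1)$. Then w.h.p., uniformly in $\beta\in[b,B]$,*
$$\Delta_\ell(\beta)=-c_\ell(\beta)\,S(\beta)+o_P(1),\qquad c\le c_\ell(\beta)\le C .$$
*At the evidence maximizer,*
$$\sup_{\ell>1/2}\Delta_\ell(\hat\beta)\le o_P(1),\qquad\mathbf 1\{\hat\beta<B\}\sup_\ell|\Delta_\ell(\hat\beta)|=o_P(1).$$
*If $\tau$ exceeds a constant depending on $B$, $\phi$ and the ratios, then $\hat\beta<B$ w.h.p.*
3. *For $G\in\{\sigma,\Phi\}$ and any $G_\star$, on the event $\{\hat\beta<B\}$,*
$$\mathbb E_W\,\Delta_\ell(\hat\beta)=o_P(1),\qquad\mathbb E_W|\Delta_\ell(\hat\beta)|\le2\epsilon(G)+2\epsilon(G_\star)+o_P(1).$$

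The proof is in Appendix D. The student is misspecified here, since its prior is isotropic in feature space while the teacher is linear in input space. Even so, in the probit model an interior evidence maximizer has zero asymptotic calibration error. In particular, that error has no double-descent peak.

Part 2 also describes the trade-off between accuracy and calibration. Any choice of $\beta\in[b,B]$, such as the most accurate one, is overconfident where the evidence decreases and underconfident where it increases.

Part 3 covers the exact setting of Clarté et al., where $G=\sigma$ and $G_\star$ is a Gaussian smoothing of $\sigma$. There $\epsilon(G_\star)\le\epsilon(\sigma)<0.01$ [Camilli, 1994]. At an interior maximizer, the limiting calibration curve thus has weighted mean zero and weighted absolute error below $0.04$, at all ratios and noise levels.

### 3.4 Beyond the last layer

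Now let $\theta$ range over any measurable space, with any prior $\Pi$, and let the labels lie in a finite set $\mathcal Y$. Fix $K\ge2$ positive likelihoods $g_k(y|x,\theta)$, and set $g_\pi=\sum_k\pi_kg_k$ for $\pi$ in the simplex. For example, $\theta$ can be all the weights of a deep network, and the $g_k$ its label-smoothed softmax outputs at different temperatures.

Let $Z_j(\pi)$ and $\Pi_j^\pi$ be the evidence and the posterior of the first $j$ samples under $g_\pi$. Let $\mathcal L_j(\pi,\pi')$ be the population cross-entropy of the predictor $\int g_{\pi'}\,d\Pi_j^\pi$, which is trained with $\pi$ and recalibrated with $\pi'$.

**Theorem 3.4 (Arbitrary priors).** *The following hold for every $\Pi$ and every $\nu$.*

1. *Suppose that $g_k\ge\varepsilon>0$, $n\ge3$ and $M=\lceil\sqrt{nK\log n}\,\rceil\le n$. Let $\hat\pi$ maximize $Z_n$. With probability at least $1-1/n$,*
$$\sup_{\pi'}\frac1M\sum_{j=n}^{n+M-1}\big[\mathcal L_j(\hat\pi,\hat\pi)-\mathcal L_j(\hat\pi,\pi')\big]\le C(\varepsilon)\Big(\frac{K\log n}{n}\Big)^{1/4}.$$
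2. *Suppose instead that $\pi$ has a uniform prior, independent of $\theta$. Let $\hat p$ and $\hat p_k$ be the posterior means of $g_\pi$ and $g_k$ given $n$ samples. Then, for every $k$,*
$$\mathbb E_{\mathcal D,x,y}\left[\frac{\hat p_k(y|x)}{\hat p(y|x)}\right]\le1+\frac{K-1}{n+1}.$$

The proof is in Appendix E. In part 1, the competitor $\pi'$ may be chosen with full knowledge of $\nu$. In part 2, Jensen's inequality shows that no fixed recalibration gains more than $(K-1)/(n+1)$ in expected loss. If one $g_k$ is uniform on $\mathcal Y$, Markov's inequality also bounds the frequency of confident mistakes:
$$\mathbb P\big(\hat p(y|x)\le\delta\big)\le|\mathcal Y|\,\delta\,\frac{n+K}{n+1}.$$

## 4 Conclusion

Maximizing the evidence over a parameter of the likelihood recalibrates the predictions in the direction of that parameter, even when the model is wrong. The prior scale of a last-layer classifier can be read as such a parameter. This explains the good calibration observed by Clarté et al. It also explains why empirical Bayes and temperature scaling, which they compared as separate methods, behave so similarly.

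**Limitations:** For arbitrary features we prove stationarity in the temperature, not global optimality, and the logarithmic rate is probably not sharp. Our constants depend on $B$, and we do not determine the sharp condition under which $\hat\beta<B$. For arbitrary priors, the guarantee is averaged over a short window of sample sizes or over the training set. All results concern the exact posterior and evidence, not their Laplace approximations.

# Appendix

## A Properties of the posterior

Let $\psi=-\log G$ and $s(u)=-u\psi'(u)$. Both links satisfy
$$0<\psi''\le1,\quad 0<-\psi'\le1+u_-,\quad s\le1,\quad u_-\le2|s|,\quad\psi'^2\le1+3|s|,\quad\frac{s'^2}{\psi''}\le Ce^{2|u|}.\tag{1}$$
For the last bound, note that $s'^2/\psi''\le2\psi'^2/\psi''+2u^2$. The ratio $\psi'^2/\psi''$ equals $e^{-u}$ for the logit and is $O(1+u^2)$ for the probit.

Set $N=n+1$, and let sample $N$ be an independent test point. Write $z_\mu=y^\mu\varphi(x^\mu)$ and $u_\mu=\beta\theta^\top z_\mu$. For weights $\eta\in[0,1]^N$, let $\langle\cdot\rangle_\eta$ be the average under the density proportional to $e^{-V}$, where
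$$V(\theta)=\tfrac12\|\theta\|^2+\sum_\mu\eta_\mu\psi(u_\mu),\qquad H:=\nabla^2V=I+\beta^2\sum_\mu\eta_\mu\psi''(u_\mu)z_\mu z_\mu^\top .$$
We write $\langle\cdot\rangle_J$ when $\eta$ is the indicator of a set $J$. Let $P$ be the orthogonal projector onto the span of $z_1,\dots,z_N$.

The inequality of Brascamp and Lieb [1976] states that
$$\mathrm{Var}(Y)\le\langle\nabla Y^\top H^{-1}\nabla Y\rangle\le\langle\|\nabla Y\|^2\rangle.\tag{2}$$
See Barbier et al. [2022] for its use in log-concave Gibbs measures. Applying (2) to exponential tilts of the posterior gives $\langle e^{k(u_\mu-\langle u_\mu\rangle)}\rangle\le e^{k^2B^2/2}$ for all real $k$.

**Lemma A.1.** *The following hold for all $\eta$ and $\beta\le B$.*

*(a) We have $\langle\|P\theta\|^2\rangle=\mathrm{rank}\,P+\sum_\mu\eta_\mu\langle s(u_\mu)\rangle$. Consequently,*
$$\|\langle\theta\rangle\|^2\le\langle\|P\theta\|^2\rangle\le2N,\qquad\sum_\mu\eta_\mu\langle|s(u_\mu)|\rangle\le3N,\qquad\mathrm{Var}\|P\theta\|^2\le8N.$$

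*(b) If $Y$ is a fixed, polynomially bounded function of $\beta P\theta$, then $\beta\partial_\beta\langle Y\rangle=\mathrm{Cov}(Y,\|P\theta\|^2)$.*

*(c) For polynomially bounded $h\in C^1$, let $\Lambda=\max_\mu\langle h'(u_\mu)^2/\psi''(u_\mu)\rangle$. For every square-integrable $Y$,*
$$\sum_{\mu:\eta_\mu=1}\mathrm{Cov}(h(u_\mu),Y)^2\le\Lambda\,\mathrm{Var}(Y).$$

*(d) Let $a_\mu$ be the value of $\langle u_\mu\rangle$ when $\eta_\mu$ is set to zero. Then $|\langle u_\mu\rangle|\le C(1+|a_\mu|)$, and for the logit $|\langle u_\mu\rangle-a_\mu|\le B^2$. Under (A1), $\mathbb E\langle e^{k|u_\mu|}\rangle\le C_k$ for all $k$ and all deterministic $\eta,\beta$.*

*Proof.* (a) Integration by parts gives $\langle(P\theta)^\top\nabla V\rangle=\mathrm{rank}\,P$, which is the identity. The three bounds follow from $\langle\theta\rangle=\langle P\theta\rangle$ and $s\le1$, from $|s|\le2-s$, and from (2), respectively.

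(b) In the variable $\beta P\theta$, only the Gaussian prior depends on $\beta$. Differentiating it gives the claim.

(c) Let $c_\mu=\mathrm{Cov}(h(u_\mu),Y)$ and $Y'=\sum c_\mu h(u_\mu)$, with all sums over $\{\mu:\eta_\mu=1\}$. For any vector $a$, Cauchy–Schwarz gives
$$(a^\top\nabla Y')^2\le(a^\top Ha)\sum c_\mu^2\,h'(u_\mu)^2/\psi''(u_\mu).$$
Taking $a=H^{-1}\nabla Y'$ and using (2), we get $\mathrm{Var}(Y')\le\Lambda\|c\|^2$. Hence $\|c\|^4=\mathrm{Cov}(Y',Y)^2\le\Lambda\|c\|^2\,\mathrm{Var}(Y)$.

(d) By (1) and (2),
$$|\partial_{\eta_\mu}\langle u_\mu\rangle|=|\mathrm{Cov}(u_\mu,\psi(u_\mu))|\le B^2\langle\psi'(u_\mu)^2\rangle^{1/2}\le B^2(1+B+|\langle u_\mu\rangle|).$$
Grönwall's lemma gives the first claim, and $|\psi'|\le1$ gives the second. Finally, $a_\mu$ is the inner product of $z_\mu$ with an independent vector of norm at most $B\sqrt{2N}$. Under (A1) it is therefore sub-Gaussian with a bounded parameter. Combine this with the exponential bound after (2). ∎

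## B Proof of Theorem 3.1

For a polynomially bounded $h\in C^1$, define
$$S_h(\beta)=\frac1n\sum_{\mu\le n}\langle h(u_\mu)\rangle_{[n]},\qquad U_h(\beta)=\mathbb E_{z_N}\langle h(u_N)\rangle_{[N]}.$$
Direct differentiation gives $S=S_s$. It also gives $U=U_s$, because
$$\partial_t\log\langle G(tu_N)\rangle_{[n]}\big|_{t=1}=\frac{\langle u_NG'(u_N)\rangle_{[n]}}{\langle G(u_N)\rangle_{[n]}}=\langle s(u_N)\rangle_{[N]}.\tag{3}$$

For $\beta\le1/n$, Lemma A.1(a) gives $\langle u_\mu^2\rangle\le4/n$. Since $|s(u)|\le|u|+u^2$, both $S$ and $U$ are then $O(n^{-1/2})$. From now on $\beta\in[1/n,B]$.

### B.1 From leave-one-out to test data

**Lemma B.1.** *Suppose that $\mathbb E\big[\Lambda\,(1+\langle\psi'(u_\mu)^2\rangle)+\langle h(u_\mu)^2\rangle\big]\le\Gamma$ for all $\mu$, $\eta$ and $\beta\le B$. Then*
$$\mathbb E\sup_{\beta\in[1/n,B]}|S_h-U_h|^2\le C\,\Gamma\,n^{-1/2}\log n .$$

*Proof.* Write $D_\mu^J=\langle h(u_\mu)\rangle_J$.

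*Step 1: stability.* Let $J\in\{[n],[N]\}$ and $\rho\in J$. Raising $\eta_\rho$ from $0$ to $1$ gives
$$D_\mu^J-D_\mu^{J\setminus\rho}=-\int_0^1\mathrm{Cov}_\eta\big(h(u_\mu),\psi(u_\rho)\big)\,d\eta_\rho .$$
Square this and sum over $\mu\in J\setminus\rho$. By Lemma A.1(c) and (2), the expectation of the sum is at most $B^2\Gamma$. Its terms are identically distributed, so for $\mu\in J\setminus\rho$,
$$\mathbb E(D_\mu^J-D_\mu^{J\setminus\rho})^2\le B^2\Gamma/(n-1).\tag{4}$$

*Step 2: fixed $\beta$.* This step is the classical stability argument [Bousquet and Elisseeff, 2002]. Let $X_\mu=D_\mu^{[n]}-\mathbb E_{z_\mu}D_\mu^{[n]}$. Since $\mathbb E_{z_\mu}D_\mu^{[n]}=\mathbb E_{z_N}D_N^{[N]\setminus\mu}$,
$$S_h-U_h=\frac1n\sum_{\mu\le n} X_\mu+\frac1n\sum_{\mu\le n}\mathbb E_{z_N}\big[D_N^{[N]\setminus\mu}-D_N^{[N]}\big].$$
By (4), the second average has second moment at most $C\Gamma/n$.

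Let $X_1'$ be $X_1$ computed without sample 2, and let $X_2'$ be $X_2$ computed without sample 1. The products $X_1'X_2$, $X_1X_2'$ and $X_1'X_2'$ have mean zero: in each, one factor is centred in a variable on which the other does not depend. Therefore
$$|\mathbb EX_1X_2|=|\mathbb E(X_1-X_1')(X_2-X_2')|\le C\Gamma/n .$$
Since $\mathbb EX_1^2\le\Gamma$, we obtain $\mathbb E(S_h-U_h)^2\le C\Gamma/n$.

*Step 3: uniformity.* Lemma A.1(a)–(c) gives $\sum_{\mu\in J}(\beta\partial_\beta D_\mu^J)^2\le8N\Lambda$. By exchangeability and Jensen's inequality, $\beta\partial_\beta S_h$ and $\beta\partial_\beta U_h$ have second moments at most $C\Gamma$. Let $g(r)=(S_h-U_h)(e^r)$ on $I=[-\log n,\log B]$. Then
$$\sup_Ig^2\le|I|^{-1}\int_Ig^2+2\int_I|gg'| .$$
Take expectations and apply Cauchy–Schwarz. ∎

*Proof of case 2.* Take $h=s$. By (1) and Lemma A.1(d), $\mathbb E\Lambda^{20}\le C\sum_\mu\mathbb E\langle e^{40|u_\mu|}\rangle\le Cn$. Hölder's inequality then allows $\Gamma=Cn^{1/20}$. Lemma B.1 bounds the expected supremum of $|S-U|$ by $Cn^{-9/40}\sqrt{\log n}\le Cn^{-1/5}$. ∎

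### B.2 Arbitrary distributions

Let $G=\sigma$ and $T=\max(1,\tfrac14\log n)$. Define
$$r(u)=\int_T^\infty\chi(t)\,\mathbf 1\{u\le-t\}\,dt,\qquad\chi(t)=\min(t-T,1),\qquad h=s+r .$$
We treat the two terms of $s=h-r$ separately.

*Step 1: the bounded part.* The function $r$ is $C^1$ and 1-Lipschitz. It vanishes on $[-T,\infty)$ and has slope $-1$ on $(-\infty,-T-1]$. Since $s(u)=u\sigma(-u)$, we have $|h|\le T+2$ and $|h'|\le C$. For $|u|\ge T+1$ we also have $|h'(u)|\le(1+|u|)e^{-|u|}$.

As $\psi''\ge e^{-|u|}/4$, it follows that $h'^2/\psi''\le Ce^T$. Lemma B.1 applies with $\Gamma=Ce^T$ and gives
$$\mathbb E\sup_\beta|S_h-U_h|\le Cn^{-1/8}\sqrt{\log n}.\tag{5}$$

*Step 2: reduction of the tail to a linear predictor.* Let $w=\beta\langle\theta\rangle_{[n]}$, so that $\|w\|\le2B\sqrt n$. Write $\mathbb E_n$ for the average over $z_1,\dots,z_n$ and $\mathbb E_z$ for the population average. Set
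$$A=\sup_\beta\,(\mathbb E_n+\mathbb E_z)\big[1+(w^\top z)_-\big].$$
By Jensen's inequality, (1) and Lemma A.1(a), $\mathbb E_n(w^\top z)_-\le12$. By symmetrization and contraction, the supremum of $(\mathbb E_z-\mathbb E_n)(w^\top z)_-$ over the ball of radius $2B\sqrt n$ has mean at most $4B$. Thus $\mathbb EA\le C$.

Let $a=w^\top z_\mu$. By (2) and Lemma A.1(d), $\langle(u_\mu-a)^2\rangle\le C$. This holds for $\mu\le n$ under $\langle\cdot\rangle_{[n]}$, and for $\mu=N$ under $\langle\cdot\rangle_{[N]}$. In both cases
$$|\langle r(u_\mu)\rangle-r(a)|\le C(1+a_-)/T .$$
For $a\le-T/2$, this follows from the Lipschitz property. For $a>-T/2$, it follows from $r(a)=0$ and $r(u)\le(u-a)^2/(2T)$. Therefore
$$|S_r-U_r|\le|(\mathbb E_n-\mathbb E_z)\,r(w^\top z)|+CA/T.\tag{6}$$

*Step 3: a margin bound at each scale.* A Rademacher bound on the first term in (6) would only give $O(1)$. We use Gaussian smoothing [Langford and Shawe-Taylor, 2002], with a width that grows with the margin.

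Let $\gamma=T^{-1/4}$ and $I_t(w',z)=\mathbf 1\{w'^\top z\le-t\}$. Because $e^{\pm\gamma}-1\mp\gamma\le\gamma^2$, the variable
$$Y_t=\int\exp\Big(\gamma n\,|(\mathbb E_n-\mathbb E_z)I_t|-\gamma^2n\,\mathbb E_zI_t\Big)\,\mathcal N(w'|0,t^{3/2}I_p)\,dw'$$
has mean at most 2.

Let $\bar I_t(z)$ be the average of $I_t(w',z)$ over $w'\sim\mathcal N(w,t^{3/2}I_p)$. The relative entropy of this law with respect to $\mathcal N(0,t^{3/2}I_p)$ is at most $2B^2nt^{-3/2}$. The Donsker–Varadhan inequality gives, simultaneously for all $\beta$,
$$|(\mathbb E_n-\mathbb E_z)\bar I_t|\le\gamma\,\mathbb E_z\bar I_t+\frac{2B^2}{\gamma t^{3/2}}+\frac{\log(1+Y_t)}{\gamma n}.\tag{7}$$

With $a=w^\top z$, the smoothing error satisfies
$$\int_T^\infty|\bar I_t(z)-\mathbf 1\{a\le-t\}|\,dt\le\int_T^\infty e^{-(a+t)^2/(2t^{3/2})}dt\le C\gamma(1+a_-).\tag{8}$$
Indeed, for $t\ge2a_-$ the integrand is at most $e^{-\sqrt t/8}$. The remaining range is nonempty only if $a_-\ge T/2$, and then contributes at most $Ca_-^{3/4}\le C\gamma a_-$.

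Multiply (7) by $\chi(t)$ and integrate over $T\le t\le2B\sqrt n$. This range suffices because $|w^\top z|\le2B\sqrt n$. Using (8) and $r(a)\le a_-$, we get
$$\sup_\beta|(\mathbb E_n-\mathbb E_z)\,r(w^\top z)|\le C\gamma A+\frac{4B^2}{\gamma\sqrt T}+\frac1{\gamma n}\int_T^{2B\sqrt n}\log(1+Y_t)\,dt .$$
The right side has mean at most $C\gamma+C/(\gamma\sqrt n)$. Together with (5) and (6), this proves case 1.

In both cases, the claims about $\hat\beta$ follow because $S(\hat\beta)\ge0$, with equality when $\hat\beta<B$. ∎

## C Gaussian logits and proof of Theorem 3.2

In this appendix, $\langle\cdot\rangle$ is the training posterior. Condition (A1) implies $\|\Omega\|\le\kappa/n$. By Lemma A.1(a), $\omega(x)$ is sub-Gaussian with a bounded parameter, uniformly in $\mathcal D$ and $\beta\le B$. Also, $v\le B^2$.

### C.1 The posterior law of a test logit

The next lemma is related to the central limit theorem of Jiang et al. [2020], and uses a bounded Stein kernel as in Fathi [2019].

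**Lemma C.1.** *Under (A1) and (A2), uniformly in $\mathcal D$ and $\beta\le B$,*
$$\mathbb E_x|\hat f_\beta(x)-G_v(\omega(x))|\to0,\qquad U(\beta)-\mathbb E_{x,y}\frac{\dot G_v(y\omega(x))}{G_v(y\omega(x))}\to0 .$$
*Moreover, $|\dot G_v(a)/G_v(a)|\le C(1+a^2)$.*

*Proof.* Since $H\succeq I$, the contraction theorem of Caffarelli [2000] gives $\theta=\mathcal T(g)$ in law, with $g$ standard Gaussian and $\mathcal T$ 1-Lipschitz. Let $g'$ be an independent copy of $g$, and let $g_t=tg+\sqrt{1-t^2}g'$. We use the Gaussian covariance identity
$$\mathrm{Cov}(Y_1(g),Y_2(g))=\int_0^1\mathbb E[\nabla Y_1(g_t)^\top\nabla Y_2(g)]\,dt.$$
With $D\mathcal T$ the Jacobian, define $A(g)=\int_0^1\mathbb E_{g'}[D\mathcal T(g_t)]\,dt\;D\mathcal T(g)^\top$. Then $\|A\|\le1$ and $\mathbb E_gA=\mathrm{Cov}(\theta)$. Thus $Q=\mathrm{Tr}(A\Omega)$ satisfies $|Q|\le1$ and has mean $v_0=\mathrm{Tr}(\Omega\,\mathrm{Cov}(\theta))$.

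Let $X=\varphi(x)^\top(\theta-\langle\theta\rangle)$ and $\chi_x(k)=\langle e^{ikX}\rangle$. The covariance identity gives
$$\chi_x'(k)=-k\,\mathbb E_g[\varphi^\top A\varphi\,e^{ikX}]=-k\big(v_0\chi_x(k)+e_1+e_2\big),$$
where $e_1=\mathbb E_g[(\varphi^\top A\varphi-Q)e^{ikX}]$ and $e_2=\mathbb E_g[(Q-v_0)e^{ikX}]$. By (A2), $\mathbb E_x|e_1|\le\delta_n$.

To bound $e_2$, take a real function $c(x)$ with $\mathbb E_xc^2=1$. The map $\theta\mapsto\mathbb E_x[c(x)\cos kX]$ is $|k|\,\|\Omega\|^{1/2}$-Lipschitz. By (2), its covariance with $Q$ is at most $|k|\,\|\Omega\|^{1/2}$. The same holds for the sine, so duality gives $\mathbb E_x|e_2|\le2|k|\,\|\Omega\|^{1/2}$. Integrating the differential equation,
$$\mathbb E_x|\chi_x(k)-e^{-v_0k^2/2}|\le k^2\big(\delta_n+|k|\sqrt{\kappa/n}\big).$$

Let $h(u)$ be $G(u)$ or $uG'(u)$. Then $h'$ is a Schwartz function, and Fourier inversion gives
$$\mathbb E_x\big|\langle h(\omega+\beta X)\rangle-\mathbb E_\xi h(\omega+\sqrt v\xi)\big|\le\int\frac{|\widehat{h'}(k)|}{|k|}\,\mathbb E_x|\chi_x(\beta k)-e^{-vk^2/2}|\,dk\to0 .$$
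This proves the first claim.

It also shows that the ratio in (3) differs from $\dot G_v(y\omega)/G_v(y\omega)$ by a quantity tending to zero in probability over the test point, because $\omega$ is tight. By Lemma A.1(d), the ratio in (3) is at most $C(1+\omega^2)$ in absolute value. The same argument, applied to $\mathcal N(a,v)$ tilted by $G$, bounds $\dot G_v(a)/G_v(a)$. Uniform integrability now gives the second claim. ∎

### C.2 Non-degeneracy

**Lemma C.2.** *Assume (A1)–(A3). For every $b>0$, w.h.p. $\inf_{\beta\in[b,B]}q\ge c$. At scales with $S(\beta)\ge0$, this constant does not depend on the law of the labels. Moreover, w.h.p. $\hat\beta\ge c$.*

*Proof.* For a unit vector $a$, (A1) gives $\mathbb P(\sum_{\mu\le n}(a^\top z_\mu)^2>\kappa t)\le2^ne^{-tn}$. A union bound over a $\frac12$-net of size $5^p$ shows that $\|\sum_{\mu\le n} z_\mu z_\mu^\top\|\le C$ w.h.p. Since $\mathrm{Tr}\,\Omega\ge\kappa^{-2}$, we also have $\sum_{\mu\le n}\|z_\mu\|^2\ge cn$ w.h.p. We work on these two events.

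*Lower bound on $q$.* The identity in Lemma A.1(a) can be written as
$$\|\langle\theta\rangle\|^2=\mathrm{Tr}(I-\mathrm{Cov}(\theta))+nS(\beta).$$
By (2), $\mathrm{Cov}(\theta)\preceq\langle H^{-1}\rangle$. Also, $I-H^{-1}\succeq(H-I)/\|H\|$ and $\|H\|\le C$. Since $\sum_\mu\langle u_\mu^2\rangle\le Cn$, a large constant $R$ gives
$$\mathrm{Tr}(I-\mathrm{Cov}(\theta))\ge cb^2\sum_\mu\|z_\mu\|^2\langle\psi''(u_\mu)\rangle\ge cb^2\min_{|u|\le R}\psi''(u)\,\Big(cn-\frac{Cn}{R^2}\Big)\ge2c_1n .$$
If $S(\beta)\ge-c_1$, it follows that $q\ge b^2c_1/\kappa$. This bound does not involve the labels.

Suppose instead that $S(\beta)<-c_1$. By Theorem 3.1 and Lemma C.1, w.h.p. $|\mathbb E_{x,y}[\dot G_v(y\omega)/G_v(y\omega)]|\ge c_1/2$ at all such $\beta$. The integrand is continuous in $(v,\omega)$, vanishes at $\omega=0$ and grows at most quadratically. Its absolute value is therefore at most $c_1/4+C\omega^2$, and again $q\ge c$.

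*Lower bound on $\hat\beta$.* Let $\bar z=\sum_{\mu\le n} z_\mu$ and $a=-\psi'(0)$. Then $\|\bar z\|^2\le Cn$ and $\sum_\mu(\bar z^\top z_\mu)^2\le Cn$. Convexity of $\psi$ gives
$$\log\frac{Z(\beta)}{Z(0)}\le\frac{a^2\beta^2\|\bar z\|^2}2\le C\beta^2n.\tag{9}$$

For both links $\psi''(0)=a^2$, so
$$\Big|\psi(u)-\psi(0)+au-\tfrac12a^2u^2\Big|\le C\min(|u|^3,u^2).$$
Apply the Gibbs variational inequality with the trial law $\mathcal N(a\beta\bar z,I)$. Under this law, $u_\mu=a\beta^2\bar z^\top z_\mu+\beta\|z_\mu\|\xi$. The remainder above is then at most $C(\beta^4(\bar z^\top z_\mu)^2+\beta^3|\xi|^3)$. For $\beta\le1$ we obtain
$$\log\frac{Z(\beta)}{Z(0)}\ge\frac{a^2\beta^2}2\sum_{\mu\ne\rho}z_\mu^\top z_\rho-C\beta^3n .$$

By (A3), the sum has mean at least $(n-1)/\kappa$. Its variance is at most $4n^3\|\Omega\|^2+2n^2\,\mathrm{Tr}\,\Omega^2\le Cn$. A small fixed $\beta$ therefore gives $\log(Z(\hat\beta)/Z(0))\ge cn$ w.h.p. By (9), $\hat\beta\ge c$. ∎

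### C.3 Proof of Theorem 3.2

For the probit link, $\mathbb E_\xi\Phi(t(\omega+\sqrt v\xi))=\Phi(t\omega/\sqrt{1+t^2v})$. Evaluating and differentiating at $t=1$ gives
$$G_v(\omega)=\Phi(\tilde\omega),\qquad\dot G_v(y\omega)/G_v(y\omega)=s(y\tilde\omega)/(1+v).$$
The first claim is now Lemma C.1, and the last is Lemma C.2.

The loss $R(t)=\mathbb E_{x,y}\psi(ty\tilde\omega)$ is convex. By Theorem 3.1 and Lemma C.1,
$$R'(1)=-\mathbb E_{x,y}s(y\tilde\omega)=-(1+v)S(\hat\beta)+o_P(1).$$
W.h.p., $\mathbb E_x\tilde\omega^2\ge c$ and $\mathbb E_x\tilde\omega^4\le C$. Hence $R''(t)=\mathbb E_{x,y}[\tilde\omega^2\psi''(ty\tilde\omega)]\ge c$ on $[0,2]$. Both claims about $t_\star$ follow, since $S(\hat\beta)\ge0$ with equality when $\hat\beta<B$. ∎

## D Proof of Theorem 3.3

*Step 1: the assumptions.* We check that (A1)–(A3) hold conditionally on $F$, with a fixed $\kappa$, w.h.p. over $F$. Write $x=g/\sqrt d$. W.h.p. $\|F\|\le C\sqrt d$, so $\varphi$ is an odd, $C/\sqrt n$-Lipschitz function of $g$. This gives (A1), and (A2) with $\delta_n\le C/\sqrt n$.

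Let $F_j$ be the rows of $F$, and set $r_j=\|F_j\|/\sqrt d$, $e_j=F_j/\|F_j\|$ and $R_{jk}=e_j^\top e_k$. Then $\max_j|r_j-1|\to0$ in probability. Let $b_l(r)$ be the orthonormal Hermite coefficients of $\phi(r\,\cdot)$, which are continuous in $r$. With $D_l=\mathrm{diag}(b_l(r_j))$ and $R^{\circ l}$ the entrywise power,
$$\Omega=\frac1p\sum_{l\ge1}D_lR^{\circ l}D_l ,$$
and each term is positive semidefinite. Since $\phi$ is odd, bounded and nonzero, $b_l(1)\ne0$ for some $l\ge3$. For this $l$, $\|R^{\circ l}-I\|^2\le\sum_{j\ne k}R_{jk}^6=O_P(p^2/d^3)$. Hence $\Omega\succeq cI/p$ w.h.p.

Let $a_l$ be the Hermite coefficients of $2G_\star-1$. Monotonicity gives $a_1>0$. Set $\rho_j=e_j^\top\theta_\star/\sqrt d$, so that $\max_j|\rho_j|=o_P(1)$. Uniformly in $j$,
$$\mathbb E[y\,\phi(F_j^\top x)]=\sum_la_lb_l(r_j)\rho_j^l=(a_1\kappa_1+o_P(1))\rho_j .$$
Since $\sum_j\rho_j^2=(1+o_P(1))p/d$, we get $\|\mathbb E[y\varphi]\|^2=(a_1^2\kappa_1^2+o_P(1))/d$. This proves (A3).

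*Step 2: delocalization.* As in the Gaussian equivalence results of Hu and Lu [2023], we need the weights to be spread out. We show that w.h.p.
$$\sup_{\beta\le B}\|w\|_\infty\le C\sqrt{\log n}.\tag{10}$$

The posterior marginal of $\theta_j$ has density proportional to $e^{-t^2/2-V_j(t)}$. The function $V_j$ is convex, because marginals of log-concave functions are log-concave. The mode of this density has absolute value at most $|V_j'(0)|$. By integration by parts, the mean squared distance to the mode is at most one. Hence $|\langle\theta_j\rangle|\le1+|V_j'(0)|$.

Let $\langle\cdot\rangle^{(j)}$ be the posterior with feature $j$ deleted. Then
$$V_j'(0)=\frac1{\sqrt p}\sum_{\mu\le n} c_\mu\,\phi(F_j^\top x^\mu),\qquad c_\mu=\beta y^\mu\langle\psi'(u_\mu)\rangle^{(j)}.$$
The $c_\mu$ do not depend on $F_j$. By (1) and Lemma A.1(a), $\sum_\mu c_\mu^2\le Cn$. The matrix of training inputs has bounded norm w.h.p. On that event, given the data and the other rows, $V_j'(0)$ is an odd, $C$-Lipschitz function of the Gaussian vector $F_j$.

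Gaussian concentration and a union bound give (10) on a grid of mesh $1/n$ in $\beta$. By Lemma A.1(a), (b) and (2), $|\partial_\beta w_j|\le\sqrt{8N}$. This extends the bound to $[0,B]$.

*Step 3: part 1.* We use Theorem 2.2 of Chatterjee [2009] in the following form. Let $Y(g)$ be $C^2$, with $\|\nabla Y\|\le L_1$ and $\|\nabla^2Y\|\le L_2$. Then its total variation distance to the Gaussian with the same mean and variance is at most $2\sqrt5L_1L_2/\mathrm{Var}(Y)$.

Take $Y=t_1\theta_\star^\top x+t_2\omega(x)$ for fixed $t_1,t_2$. It is centred, with $L_1\le C$ and $L_2\le C\|w\|_\infty/\sqrt p$. By (10), $L_2\to0$. The difference between $\mathbb E_xe^{iY}$ and its Gaussian value is at most $C\min(L_2/\mathrm{Var}\,Y,\ \mathrm{Var}\,Y)\le C\sqrt{L_2}$.

The second moments are bounded, so the law of $(\theta_\star^\top x,\omega(x))$ approaches that of $(\zeta,\bar\omega)$, uniformly in $\beta$. Lemma C.1 now gives part 1.

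*Step 4: the slope as an integral of the calibration curve.* Averaging over $y$ gives
$$\mathbb E_{y|x}\big[\dot G_v(y\omega)/G_v(y\omega)\big]=(f_\star(x)-G_v(\omega))W(\omega),$$
and Lemma C.1 gives $|W(a)|\le C(1+a^2)$. Let $\bar f(a)=\mathbb E[G_\star(\zeta)|\bar\omega=a]$. By Theorem 3.1, Lemma C.1, Step 3 and uniform integrability, uniformly in $\beta\le B$,
$$S(\beta)=\mathbb E\big[(\bar f(\bar\omega)-G_v(\bar\omega))\,W(\bar\omega)\big]+o_P(1).\tag{11}$$
The integrand is even in $\bar\omega$. By Lemma C.2, w.h.p. $q\in[c,C]$ for all $\beta\in[b,B]$, and $\hat\beta$ lies in this interval when $b$ is small.

*Step 5: part 2.* Here $G_v(\bar\omega)=\Phi(a_0\bar\omega)$ and $\bar f(\bar\omega)=\Phi(a_\star\bar\omega)$, where
$$a_0=\frac1{\sqrt{1+v}},\qquad a_\star=\frac{m/q}{\sqrt{\tau^2+1-m^2/q}},\qquad|a_\star|\le\frac1{\tau\sqrt q}.$$
Therefore
$$\bar f(\bar\omega)-G_v(\bar\omega)=(a_\star-a_0)\,\bar\omega\int_0^1\Phi'\big((a_0+t(a_\star-a_0))\bar\omega\big)\,dt .$$
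Both the expectation in (11) and $-\Delta_\ell$ are thus equal to $a_\star-a_0$ times a positive continuous function of $(a_\star,q,v)$. These parameters range over a compact set, which proves the first formula of part 2.

At $\hat\beta$, (11) gives $a_\star\ge a_0-o_P(1)$. On $\{\hat\beta<B\}$ it gives $a_\star=a_0+o_P(1)$. Since $a_0\ge(1+B^2)^{-1/2}$, we have $\sup_u|\Phi(a_\star u)-\Phi(a_0u)|\le C|a_\star-a_0|$. Also, $\Delta_\ell\le0$ for $\ell>1/2$ whenever $a_\star\ge a_0$. The two uniform bounds follow.

On $\{\hat\beta=B\}$, Lemma C.2 gives $q\ge c_0$ w.h.p., with $c_0$ independent of $\tau$. This forces $1/(\tau\sqrt{c_0})\ge(1+B^2)^{-1/2}-o_P(1)$. The event therefore has vanishing probability when $\tau^2>(1+B^2)/c_0$.

*Step 6: part 3.* By compactness, $\mathbb E[W(\bar\omega)\mathbf 1\{\bar\omega>0\}]\ge c$. So (11) gives $\mathbb E_W\Delta_\ell=o_P(1)$ on $\{\hat\beta<B\}$.

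Gaussian smoothing and rescaling map probit curves to probit curves and do not increase uniform distances. Thus $G_v-\bar f$ is within $\epsilon(G)+\epsilon(G_\star)$ of a function $\Phi(a'\bar\omega)-\Phi(a''\bar\omega)$, which has constant sign for $\bar\omega>0$. Either the positive or the negative part of $\Delta_\ell$ is therefore at most $\epsilon(G)+\epsilon(G_\star)$ on $\ell>1/2$. It follows that
$$\mathbb E_W|\Delta_\ell|\le2\epsilon(G)+2\epsilon(G_\star)+|\mathbb E_W\Delta_\ell| .\qquad∎$$

## E Proof of Theorem 3.4

In this appendix, $z_\mu=(x^\mu,y^\mu)$.

### E.1 Maximizing the evidence

Fix $\pi$ and $k$. Let $r=g_k/g_\pi\in[0,1/\varepsilon]$, and write $\langle\cdot\rangle_j$ for the average under $\Pi_j^\pi$. For $n<j\le n+M$, define
$$R_j=\frac{\langle g_k(z_j)\rangle_{j-1}}{\langle g_\pi(z_j)\rangle_{j-1}}=\langle r(z_j)\rangle_j,\qquad\rho_j=\mathbb E_{z_j}R_j,\qquad\bar r_j=\frac1j\sum_{\mu\le j}\langle r(z_\mu)\rangle_j .$$

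*Step 1: two martingales.* The variables $R_j-\rho_j$ are martingale differences. We also reveal the sample backwards, as in online conformal prediction [Vovk, 2002]. Let $\mathcal G_j$ be the σ-field of events invariant under permutations of the first $j$ samples. These σ-fields decrease in $j$. The variable $R_j$ is $\mathcal G_{j-1}$-measurable, and $\mathbb E[R_j|\mathcal G_j]=\bar r_j$. So the $R_j-\bar r_j$ are reverse martingale differences. Two applications of Azuma's inequality give
$$\mathbb P\Big(\sum_j(\rho_j-\bar r_j)>2\varepsilon^{-1}\sqrt{2Mt}\Big)\le2e^{-t}.$$

Take an $\ell_1$-net of the simplex with mesh $n^{-2}$ and size at most $(3n^2)^K$. Moving $\pi$ to the net changes $\log g_\pi$ by at most $1/(\varepsilon n^2)$. Since $j\le2n$, it changes $\rho_j$ and $\bar r_j$ by at most $C(\varepsilon)/n$. A union bound shows that, with probability at least $1-1/n$, for all $\pi$ and $k$,
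$$\frac1M\sum_j(\rho_j-\bar r_j)\le C(\varepsilon)\sqrt{\frac{K\log n}M}.\tag{12}$$

*Step 2: optimality of $\hat\pi$.* For every $\pi$,
$$Z_j(\pi)\le Z_n(\pi)\le Z_n(\hat\pi)\le\varepsilon^{-M}Z_j(\hat\pi).$$
Now set $\pi=\hat\pi$ in the definitions above, and let $0<t\le1/2$. Jensen's inequality, with $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, gives
$$M\log\frac1\varepsilon\ge\log\frac{Z_j((1-t)\hat\pi+te_k)}{Z_j(\hat\pi)}=\log\Big\langle\prod_{\mu\le j}\big(1+t(r(z_\mu)-1)\big)\Big\rangle_j\ge jt(\bar r_j-1)-\frac{jt^2}{\varepsilon^2},$$
where $e_k$ is the $k$-th vertex of the simplex. Choosing $t=\frac12\sqrt{M/n}$ yields $\bar r_j-1\le C(\varepsilon)\sqrt{M/n}$.

*Step 3: conclusion.* Restore the index $k$. Since $\log u\le u-1$,
$$\mathcal L_{j-1}(\hat\pi,\hat\pi)-\mathcal L_{j-1}(\hat\pi,\pi')=\mathbb E_{z_j}\log\sum_k\pi_k'R_j^{(k)}\le\sum_k\pi_k'\big(\rho_j^{(k)}-1\big).$$
Average over $j$, and use (12) and Step 2. For the chosen $M$, both errors are at most $C(\varepsilon)(K\log n/n)^{1/4}$. ∎

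### E.2 Integrating over the hyperparameter

Let $N=n+1$, and let $\langle\cdot\rangle$ be the joint posterior of $(\theta,\pi)$ given $N$ samples. By Bayes' rule and exchangeability,
$$\mathbb E\,\frac{\hat p_k(z_N)}{\hat p(z_N)}=\mathbb E\Big\langle\frac{g_k(z_N)}{g_\pi(z_N)}\Big\rangle=\frac1N\,\mathbb E\Big\langle\sum_{\mu\le N}\frac{g_k(z_\mu)}{g_\pi(z_\mu)}\Big\rangle .$$
Attach to each sample a latent mixture component, and let $N_k$ count the samples assigned to component $k$. Given $(\theta,\pi)$ and the data, sample $\mu$ is assigned to $k$ with probability $\pi_kg_k(z_\mu)/g_\pi(z_\mu)$. The last bracket therefore equals $\langle N_k/\pi_k\rangle$.

Given the assignments, $\pi_k\sim\mathrm{Beta}(N_k+1,\,N+K-N_k-1)$. The conditional mean of $N_k/\pi_k$ is thus $(N+K-1)\mathbf 1\{N_k\ge1\}$. Hence the expectation is at most $(N+K-1)/N$, as claimed. ∎
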